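\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\smallskip\noindent\textit{#1}}

\begin{document}

\title{The Order of the Capacity of Single-Server Multi-Message Private Information Retrieval with Side Information for Large Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user knows $M$ of the $K$ messages held by one server and wants $D$ others, without revealing anything about the demanded set. The capacity of this problem is $D/(K-M)$ for $D>M$. We treat the case $D\le M$, over sufficiently large fields and with queries that do not depend on the message contents. Our first result is that, for $K$ sufficiently large in terms of $D$ and for every $M\ge D$, the capacity is within an absolute constant factor of
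\[
\Big(1+\frac{K-M}{M}\min\Big\{\log 2D,\ \frac{\log K}{\log(K/M)}\Big\}\Big)^{-1}.
\]
The converse covers nonlinear protocols, and the matching protocols are linear and exist for every $K$. Our second result identifies the constant when $M=K^{1-1/t_0+o(1)}$ for an integer $t_0\ge2$. If first $K$ and then $D$ tends to infinity, the capacity is asymptotic to $M/((t_0+1)K)$.
\end{abstract}

\section{Introduction}

Private Information Retrieval (PIR) asks how to read from a database without telling its owner what is being read. With one server and information-theoretic privacy, nothing is cheaper than downloading everything~\cite{CGKS}. Kadhe \emph{et al.}~\cite{KGHES} showed that this changes if the user already holds $M$ of the $K$ messages and the server does not know which. For one demanded message, the capacity of this PIR with Side Information (PIR-SI) problem is $\lceil K/(M+1)\rceil^{-1}$.

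Heidarzadeh, Garcia, Kadhe, El Rouayheb, and Sprintson~\cite{HGKES} studied $D$ demanded messages. They found the capacity $D/(K-M)$ for $D>M$. For $D\le M$ they gave the Generalized Partition and Code (GPC) protocol, of rate about $(D+M/D)/K$, and left the capacity open. For $M\ge D^2$, this rate is a factor of order $D$ below the natural upper bound $(M+D)/K$.

\subsection{Main Contributions of This Work}

We determine the capacity up to an absolute constant factor for every $M\ge D$, provided that $K\ge K_0(D)$ and the field is large (Theorem~\ref{thm:1}). Write $M=K^{1-1/t}$. For $M\le K/2$, the capacity lies below $M/K$ by a factor of order $\min\{t,\log 2D\}$. So in general neither the GPC rate nor the bound $(M+D)/K$ has the right order.

We also find this factor to within an additive $1$ when $t>1$ is fixed and first $K$ and then $D$ grows (Theorem~\ref{thm:2}). For integer $t$, its limit is exactly $t+1$. Table~\ref{tbl} shows two consequences.

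\begin{table}[h]
\caption{Two regimes, with $K\to\infty$ first and then $D\to\infty$.}
\label{tbl}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
Parameters & $M=K^{1-1/t_0+o(1)}$, integer $t_0\ge2$ & $M/K$ fixed in $(0,1/2]$\\ \hline
GPC rate \cite{HGKES} & $\sim M/(DK)$ & $\sim M/(DK)$\\ \hline
Upper bound for linear protocols \cite{KHSK,HS} & $\sim M/K$ & $\sim M/K$\\ \hline
Capacity & $\sim M/((t_0+1)K)$ (Theorem~\ref{thm:2}) & $\Theta(M/(K\log D))$ (Theorem~\ref{thm:1})\\ \hline
Achievability scheme & Sparse Code & Nested Code\\ \hline
\end{tabular}
\end{table}

\subsection{Related Work}

Li and Gastpar~\cite{LG1,LG2} stated an exact formula for the capacity, according to which partitioning followed by MDS coding is optimal. In particular, it gives $D/(K-M)$ whenever $D^2+D\ge K-M$. Example~\ref{ex} shows that this formula does not hold in general.

Kadhe, Heidarzadeh, Sprintson, and Koyluoglu~\cite{KHSK} proved that scalar-linear protocols are equivalent to codes with cooperative locality, which Rawat, Mazumdar, and Vishwanath introduced in~\cite{RMV}. They deduced the upper bound $D/\lceil DK/(M+D)\rceil$ for such protocols; see also~\cite{HS}. The high-girth codes of~\cite{RMV} give a rate of about $(M+D)/(2K)$, but they need $K\ge(M/D)^{\Omega(D)}$.

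Our protocols use the reduction of~\cite{KHSK}. The Sparse Code is close to the expander codes of~\cite{RMV}. Its support is a combinatorial batch code, obtained by the usual random argument~\cite{IKOS,PSW}. The Nested Code has hierarchical locality in the spirit of~\cite{SAK}, and it is decoded by a Calder\'on--Zygmund stopping rule.

Most of our work is in the converses. They start from the acyclic-subgraph bound of index coding~\cite{BBJK}, which was applied to PIR-SI in~\cite{KGHES}. The exchange step in Section~\ref{sec:large} is modeled on an argument of Erd\H{o}s and Szemer\'edi~\cite{ES}. The telescoping of entropies in Section~\ref{sec:bounded} is related to correlation rounding~\cite{RT}.

\section{Problem Formulation}

We write $[K]=\{1,\dots,K\}$, $\log$ for the binary logarithm, and $\ln$ for the natural one. The server stores independent messages $X_1,\dots,X_K$, each uniform over a finite extension of $\mathbb{F}_q$ and of entropy $L$. The user wants $X_W$ and knows $X_S$, where $(W,S)$ is a uniformly random pair of disjoint subsets of $[K]$ of sizes $D$ and $M$. Throughout, $1\le D\le M\le K-D$.

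The user sends a discrete query $Q$, generated from $(W,S)$ and private randomness. As in~\cite{LG1,KHSK}, the query does not depend on the message contents. (The formulation in~\cite{HGKES} permits a dependence on $X_S$, which its protocols do not use.) The answer $A$ is a function of $Q$ and the messages. The \emph{privacy condition} is that $Q$ is independent of $W$. The \emph{recoverability condition} is that $X_W$ is a function of $(A,Q,W,S,X_S)$.

The \emph{rate} of a protocol is $DL/H(A|W,S)$, and the \emph{capacity} $C$ is the supremum of the rates. Our upper bounds on $C$ hold for every field. Our lower bounds assume that $q$ is sufficiently large in terms of $K$.

\section{Main Results}

Define
\[
t=\frac{\log K}{\log (K/M)},\qquad \phi=\min\{\log 2D,\ t\},\qquad \Phi=1+\frac{K-M}{M}\,\phi .
\]

\begin{theorem}\label{thm:1}
There are absolute constants $c_1,c_2>0$ and a function $K_0$ such that, for all $1\le D\le M\le K-D$,
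\[
C\ge \frac{c_1}{\Phi}\quad\text{if $q$ is sufficiently large},\qquad\qquad C\le \frac{c_2}{\Phi}\quad\text{if } K\ge K_0(D).
\]
\end{theorem}

The converse uses a combinatorial argument when $K/M$ is large in terms of $D$ (Section~\ref{sec:large}) and an information-theoretic argument otherwise (Section~\ref{sec:bounded}). Each of these sections also gives a protocol.

\textbf{Remark 1.} The threshold $K_0(D)$ does not depend on $M$. The value given by the proof is doubly exponential in a power of $D$, and we do not settle the order of $C$ for all smaller $K$. However, Lemma~\ref{lem:chain} gives $C\le4M/K$ for every $K$. Hence $C=\Theta_\delta(M/K)$ over large fields whenever $D\le M\le K^{1-\delta}$, with no other condition on $D$.

\textbf{Remark 2.} Our protocols are scalar-linear. By~\cite{KHSK}, the least redundancy of a linear code of length $K\ge K_0(D)$ with $(M,D)$-cooperative locality, over a large field, is therefore $\Theta(D\Phi)$.

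\begin{theorem}\label{thm:2}
For every real $t_0>1$ and $\delta>0$ there is $D_0$ with the following property. Fix $D\ge D_0$, and let $K\to\infty$ with $M=K^{1-1/t_0+o(1)}$. Then, for all sufficiently large $K$ and over sufficiently large fields,
\[
\frac{1-\delta}{\lceil t_0\rceil+1}\cdot\frac MK\ \le\ C\ \le\ \frac{1+\delta}{\lfloor t_0\rfloor+1}\cdot\frac MK .
\]
\end{theorem}

Theorem~\ref{thm:2} is proved in Section~\ref{sec:large}. For example, with $\sqrt K$ side information messages and a large fixed demand size, the optimal download is close to $3\sqrt K$ messages per demanded message. The GPC protocol downloads about $D\sqrt K$.

\section{PIR-SI Problem: The Case of Large $K/M$}\label{sec:large}

\subsection{Proof of Converse}

We first express privacy and recoverability in terms of a set function. Let $r$ be a monotone submodular function on the subsets of $[K]$, with $r(\emptyset)=0$ and $r(\{y\})\le1$ for all $y$. Write $r(E|F)=r(E\cup F)-r(F)$, which is nonincreasing in $F$. Let $m\in[D,K]$ be real. A \emph{witness} for a set $w$ is a set $U\supseteq w$ with
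\[
|U|\le m\qquad\text{and}\qquad r(w\,|\,[K]\setminus U)=|w| .
\]
A witness for $w$ is a witness for each subset of $w$, because every element adds at most $1$ to $r$. We call $r$ a \emph{$(K,m,D)$-system} if every $D$-set has a witness. For a system we put
\[
R=r([K]),\qquad T=K/m .
\]

\begin{lemma}\label{lem:sys}
Fix a query of positive probability in a PIR-SI protocol, and let $A$ be its answer. Then $r(E)=H(A|X_{[K]\setminus E})/L$ is a $(K,M+D,D)$-system with $R=H(A)/L$.
\end{lemma}

\begin{proof}
Clearly $r(\emptyset)=0$. For disjoint $E$ and $F$, independence of the messages gives
\[
r(E|F)=|E|-H(X_E\,|\,A,X_{[K]\setminus(E\cup F)})/L .
\]
This lies in $[0,|E|]$ and is nonincreasing in $F$, so $r$ is monotone and submodular. By privacy, for each $D$-set $W$ the query has positive probability under some pair $(W,S)$. By recoverability, $W\cup S$ is then a witness for $W$.
\end{proof}

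Since $H(A|W,S)\ge H(A|Q,W,S)$, a bound $R\ge R_0$ for all $(K,M+D,D)$-systems implies $C\le D/R_0$.

\begin{lemma}\label{lem:chain}
Let $w_1,\dots,w_N$ have witnesses $U_1,\dots,U_N$ with $U_i\cap w_{i'}=\emptyset$ for $i<i'$. Then $R\ge\sum_i|w_i|$. In particular, every system has $R\ge D\lfloor T\rfloor\ge DT/2$.
\end{lemma}

\begin{proof}
We have $R\ge\sum_i r(w_i|\bigcup_{i'>i}w_{i'})\ge\sum_i r(w_i|[K]\setminus U_i)$. For the last claim, repeatedly choose a $D$-set outside all earlier witnesses. This can be done $\lfloor T\rfloor$ times.
\end{proof}

The main result of this section improves the last bound by a factor of about $d+1$.

\begin{lemma}\label{lem:main}
Let $d\ge1$ and $1/\eps\ge20$ be integers. There are numbers $D_1(d,\eps)$ and $\Gamma=\Gamma(D,d,\eps)$ such that a $(K,m,D)$-system with $T\ge\Gamma\ln K$ satisfies
\[
R\ge(1-13\eps)(d+1)DT
\]
in each of the following cases:
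\begin{itemize}
\item[(a)] $D\ge(2/\eps)^{(d+1)/\eps}$ and $K\ge\Gamma T^d$;
\item[(b)] $d\ge2$, $D\ge D_1(d,\eps)$, and $K\ge T^{d-1/\Gamma}$.
\end{itemize}
\end{lemma}

We will build a sequence for Lemma~\ref{lem:chain} by appending larger and larger sets, each time deleting the few smaller sets that are in the way. This would be easier if every $j$-set had a witness of size about $jm/D$, which a system does not promise. The next lemma is a substitute. It gives each $j$-set a random witness in which, outside one exceptional set, only about $jm/D$ points are likely ones.

\begin{lemma}\label{lem:share}
For all $D$ and $\eps,\eta\in(0,1)$ there is $\Gamma_1$ such that every $(K,m,D)$-system with $K\ge2$ has a set $J$, with $|J|\le\Gamma_1m\ln K$, for which the following holds. Every $w$ with $1\le|w|\le D$ has a probability distribution $P_w$ on its witnesses such that, with $Z_w=\{y:P_w(y\in U)\ge\eta\}$,
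\begin{equation}\label{eq:share}
|(U\cap Z_w)\setminus J|\le\frac{(1+\eps)m}{\lfloor D/|w|\rfloor}\qquad\text{for all $U$ in the support of $P_w$.}
\end{equation}
\end{lemma}

\begin{proof}
Fix $j\le D$, and put $k=\lfloor D/j\rfloor$, $\eta'=\eps\eta/8$, and $\theta=\eps\eta'/k^2$. Let $\mathcal B$ be any nonempty family of $j$-sets. Draw $w_1,\dots,w_k$ independently and uniformly from $\mathcal B$. Let $U$ be a witness for their union, chosen as a function of that union. Define
\[
Z(w)=\{y:\PP(y\in U\,|\,w_1=w)\ge\eta'\},\qquad z(y)=\PP(y\in Z(w_1)),\qquad J'=\{y:z(y)>\theta\}.
\]
Then $|Z(w)|\le m/\eta'$, so $\sum_yz(y)\le m/\eta'$ and $|J'|\le m/(\eta'\theta)$.

Let $n_y$ be the number of $i$ with $y\in Z(w_i)$. From $n_y\le1+\binom{n_y}{2}$ we get
\[
\EE\sum_{i=1}^k|(U\cap Z(w_i))\setminus J'|\le m+\binom k2\sum_{y\notin J'}z(y)^2\le(1+\eps/2)m .
\]
By symmetry and Markov's inequality, the event
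\[
\mathcal E=\{|(U\cap Z(w_1))\setminus J'|\le(1+\eps)m/k\}
\]
has probability at least $\eps/4$. Hence at least an $\eps/8$ fraction of the sets $w\in\mathcal B$ satisfy $\PP(\mathcal E|w_1=w)\ge\eps/8$. For these, let $P_w$ be the law of $U$ given $w_1=w$ and $\mathcal E$. Then $Z_w\subseteq Z(w)$, so \eqref{eq:share} holds for every $J\supseteq J'$.

Start with the family of all $j$-sets, remove those just treated, and repeat. No set remains after $1+(8j/\eps)\ln K$ rounds. Take $J$ to be the union of the sets $J'$ over all rounds and all $j$.
\end{proof}

For case (b) we need a theorem of Erd\H{o}s~\cite{Erdos}. An \emph{$s$-box} is a complete $d$-partite $d$-uniform hypergraph with parts of size $s$. The theorem says that, for $V$ large in terms of $d$ and $s$, every $d$-uniform hypergraph with $V$ vertices and at least $V^{d-1/s^{d-1}}$ edges contains an $s$-box.

\begin{proof}[Proof of Lemma~\ref{lem:main}]
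\step{Step 1 (parameters).} Put $\ell=\lfloor(1-5\eps)(d+1)/\eps\rfloor$ and $j_1=1$. For $2\le a\le\ell$, put $j_a=2j_{a-1}/\eps$ in case (a) and $j_a=(2dj_{a-1}/\eps)^2$ in case (b). In case (b), take $D_1=j_\ell/\eps$. In both cases
\[
j_\ell\le\eps D\qquad\text{and}\qquad \sum_{b<a}j_b\le\eps j_a .
\]
Let $\Delta=(d+1)D/\eps$ and $\rho=e^{-\Delta/\eps}$. Choose an integer $s\ge2D/\rho$. In case (b), choose it so large that any $\rho s^d/2$ edges of an $s$-box contain a $D$-box, as Erd\H{o}s's theorem allows. Put
\[
\Lambda=\ln(2s^{dD}/\rho),\qquad \eta=(1-\eps)e^{-\Lambda D/\eps}.
\]
These numbers depend only on $D,d,\eps$, and we take $\Gamma$ large in terms of them. Apply Lemma~\ref{lem:share}. Since $T\ge\Gamma\ln K$, we have $|J|\le\eps K$.

\step{Step 2 (the process).} We maintain an ordered list of sets $w_i$, called \emph{pieces}, which is initially empty. Each piece carries a distribution $P_i$, obtained by conditioning $P_{w_i}$ on an event of probability $e^{-\chi_i}$. We call $\chi_i$ its \emph{charge}. We keep two invariants: $\chi_i\le\Lambda D/\eps$, and every $U$ in the support of $P_i$ misses all later pieces of the list.

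Write $p_i(y)=P_i(y\in U)$, and define the \emph{kernel} of piece $i$ as
\[
u_i=\{y\notin J:p_i(y)>1-\eps\}.
\]
The bound on the charge gives $u_i\subseteq Z_{w_i}\setminus J$. So $(1-\eps)|u_i|\le\EE_{P_i}|U\cap u_i|$ is bounded by \eqref{eq:share}. For $|w_i|\le\eps D$ this gives
\begin{equation}\label{eq:kernel}
|u_i|\le\frac{1+\eps}{(1-\eps)^2}\cdot\frac{m|w_i|}{D}\le\nu|w_i|,\qquad\text{where }\nu=\frac{(1+4\eps)m}{D}.
\end{equation}
The process has $\ell$ stages. Stage $a$ makes $\lfloor\eps K/(\nu j_a)\rfloor$ insertions, each of a piece of size $j_a$. The total number of insertions is $N\le(d+1)DT$. By \eqref{eq:kernel}, the kernels from any one stage have total size at most $\eps K$ at all times. Steps 3--5 describe one insertion in stage $a$.

\step{Step 3 (eligible points).} Call $y$ \emph{eligible} if
\begin{itemize}
\item[(i)] it lies in at most $d$ kernels;
\item[(ii)] it is not in $J$;
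\item[(iii)] it lies in no kernel from stage $a$;
\item[(iv)] the pieces from earlier stages whose kernels contain it have total size at most $\eps j_a$;
\item[(v)] $\sum_ip_i(y)\le\Delta$.
\end{itemize}
All kernels together have size at most $\ell\eps K\le(1-5\eps)(d+1)K$, so (i) fails for at most $(1-5\eps)K$ points. The average over $y$ of the total in (iv) is at most $\eps\sum_{b<a}j_b\le\eps^2j_a$. The average of the sum in (v) is at most $Nm/K\le\eps\Delta$. Thus each of (ii)--(v) fails for at most $\eps K$ points, and at least $\eps K$ points are eligible.

\step{Step 4 (a pool of candidates).} Call a $j_a$-set \emph{cheap} if the pieces whose kernels meet it have total size at most $\eps j_a$. We claim that there is a nonempty set $\Pi$ of at most $s^d$ eligible points such that every subset of $\Pi$ of size at least $\rho|\Pi|/2$ contains a cheap set.

Label each eligible point by the set of pieces whose kernels contain it. Pad each label to size $d$ with the first few of $d$ dummy symbols. The labels are then $d$-subsets of a set of $V=\lceil(d+1)DT\rceil+d$ vertices. If $s$ points share a label, let $\Pi$ consist of them. By (iii) and (iv), any $j_a$ of them form a cheap set, and $\rho s/2\ge j_a$. This always happens for $a=1$, when all labels are equal.

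Otherwise there are at least $\eps K/s$ distinct labels. In case (a) this is impossible, because $\eps K/s>V^d$ for large $\Gamma$. In case (b) we have $\eps K/s\ge V^{d-1/s^{d-1}}$ for large $\Gamma$, so the labels contain an $s$-box. Let $\Pi$ have one point for each edge of this box. The labels of any $\rho|\Pi|/2$ points of $\Pi$ contain a $v$-box, where $v=\sqrt{j_a}=2dj_{a-1}/\eps$. The $v^d\ge j_a$ points of that box meet at most $dv$ kernels, all from earlier stages. Since $dvj_{a-1}\le\eps j_a$, any $j_a$ of these points form a cheap set. This proves the claim.

\step{Step 5 (insertion).} Draw $U_i\sim P_i$ independently for all pieces. Say that $y\in\Pi$ \emph{survives} if $y\notin U_i$ for every $i$ with $y\notin u_i$. For these $i$ we have $p_i(y)\le1-\eps$ by (ii), and so $1-p_i(y)\ge e^{-p_i(y)/\eps}$. By (v), each point survives with probability at least $\rho$. Hence at least $\rho|\Pi|/2$ points survive with probability at least $\rho/2$.

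The pool has at most $s^{dD}$ subsets of size $j_a$. By Step 4, some fixed cheap set $w\subseteq\Pi$ therefore survives entirely with probability at least $\rho/(2s^{dD})=e^{-\Lambda}$. By independence,
\begin{equation}\label{eq:charge}
\prod_{i:\,u_i\cap w=\emptyset}P_i(U\cap w=\emptyset)\ge e^{-\Lambda}.
\end{equation}
Delete the pieces whose kernels meet $w$. Condition each remaining $P_i$ on $U\cap w=\emptyset$, and then delete the pieces whose charge exceeds $\Lambda D/\eps$. Finally, append $w$ with distribution $P_w$ and charge $0$. Both invariants are preserved.

\step{Step 6 (counting).} Let $\Sigma$ be the total size of all inserted pieces. Then
\[
\Sigma\ge\ell(\eps K/\nu-D)\ge(1-10\eps)(d+1)DT-\ell D .
\]
Every inserted set was cheap, so deletions of the first kind remove total size at most $\eps\Sigma$. By \eqref{eq:charge}, each insertion creates total charge at most $\Lambda$. So at most $\eps N/D$ pieces are deleted for their charge, and their total size is at most $\eps N\le\eps\Sigma$.

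Choose any witness from the support of each final $P_i$. Lemma~\ref{lem:chain} gives $R\ge(1-2\eps)\Sigma$, which proves the lemma because $T$ is large.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:2}]
For fixed $D$ we have $T\sim K/M$, $K=T^{t_0+o(1)}$, and $T/\ln K\to\infty$. Apply Lemma~\ref{lem:main} with $d=\lfloor t_0\rfloor$ and with $\eps$ small in terms of $\delta$. Use case (b) if $t_0$ is an integer and case (a) otherwise.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:1} for $T\ge T_0(D)$]
Here $T=K/(M+D)$, and $T_0(D)$ is a sufficiently large threshold. Since $\Phi\le\phi K/M\le2\phi T$, it suffices to show $R=\Omega(DT\phi)$. If $\phi<240$, Lemma~\ref{lem:chain} does this for every $T$. Assume $\phi\ge240$.

We first pass to a smaller ground set. Put $K'=\lceil T^\phi\rceil$, which is at most $K=(K/M)^t$. Let $B$ be a uniformly random $K'$-subset of $[K]$, and fix a witness $U(W)$ for every $D$-set $W$. Given $W\subseteq B$, the size of $(U(W)\setminus W)\cap B$ is hypergeometric with mean at most $K'/T$. By the Chernoff bound, it exceeds $2K'/T$ with probability at most $e^{-K'/(3T)}$.

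For large $T$ we have $(K')^De^{-K'/(3T)}<1$ and $D\le K'/T$. So some $B$ satisfies $|U(W)\cap B|\le3K'/T$ for all $D$-sets $W\subseteq B$. The restriction of $r$ to $B$ is then a $(K',3K'/T,D)$-system, with witnesses $U(W)\cap B$ and ratio $T/3$.

Take $\eps=1/20$ and $d=\lfloor\phi/120\rfloor-1$. Then $D\ge2^{\phi-1}\ge40^{20(d+1)}$ and $K'\ge T^{d+1}$. Moreover $d\le\log2D$ and $\ln K'\le1+\log(2D)\ln T$. So Lemma~\ref{lem:main}(a) applies to the restriction once $T$ is large in terms of $D$ alone. It gives $R\ge\frac7{60}(d+1)DT=\Omega(DT\phi)$.
\end{proof}

\subsection{Proof of Achievability}

Call a matrix \emph{$(m,D)$-local} if every set $W$ of at most $D$ columns lies in a set $U(W)$ of $m$ columns such that the columns in $W$ are linearly independent modulo the span of the columns outside $U(W)$. It suffices to find $U(W)$ of size at most $m$, since enlarging it preserves this property. Given an $(M+D,D)$-local matrix with columns $H_1,\dots,H_K$, we use the protocol of~\cite{KHSK}.

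\step{Step 1:} The user picks a uniformly random $D$-set $W'$. The query is a uniformly random permutation $\psi$ of $[K]$ subject to $\psi(W)=W'$ and $\psi(S)=U(W')\setminus W'$.

\step{Step 2:} The server returns $\sum_iH_{\psi(i)}X_i$.

\step{Step 3:} The user removes the terms with $i\in S$, works modulo the columns outside $U(W')$, and solves for $X_W$.

\smallskip
Given $W$, each permutation arises from exactly one pair $(W',S)$. Its probability is
\[
\Big[\tbinom KD\tbinom{K-D}M\,D!\,M!\,(K-D-M)!\Big]^{-1}=\frac1{K!},
\]
so the protocol is private. Its rate is at least $D$ divided by the number of rows.

\textbf{Sparse Code:} Let $n=\lfloor(M+D)/D\rfloor$, $g=K/n$, and $d\ge2$. Take $d$ independent uniformly random orderings of $[K]$, and cut each into $\lceil g\rceil$ consecutive groups of size at most $n$. The matrix has one row for each group, supported on that group. Since $n>M/D$, it has at most $d\lceil DK/M\rceil$ rows.

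\begin{lemma}\label{lem:sparse}
Put $\gamma=15(K/M)^{t+1-d}$. If $\sum_{k=1}^D\gamma^k<2K/M$, then the orderings and the entries can be chosen so that the Sparse Code is $(M+D,D)$-local.
\end{lemma}

\begin{proof}
We first show that, for some orderings, the elements of every $D$-set can be matched to distinct groups containing them. By Hall's theorem, a failure gives $k\le D$ elements all of whose groups lie among some $k-1$ groups. Fix these elements and groups, and let $v_i$ of the groups come from ordering $i$. The event has probability at most $\prod_i(v_i/g)^k\le(k/(dg))^{dk}$.

There are at most $2dg$ groups, and $dg\ge2DK/(M+D)\ge DK/M$. Using $k!\ge(k/e)^k$ and $K=(K/M)^t$, the failure probability is at most
\[
\sum_{k=1}^D\frac{K^k}{k!}\frac{(2dg)^{k-1}}{(k-1)!}\Big(\frac{k}{dg}\Big)^{dk}
\le\sum_{k=1}^D\frac{k}{2dg}\Big[\frac{2e^2K}{k}\Big(\frac k{dg}\Big)^{d-1}\Big]^k
\le\frac{M}{2K}\sum_{k=1}^D\gamma^k<1 .
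\]
Fix good orderings, and let $U(W)$ be the union of the groups matched to $W$. It has size at most $Dn\le M+D$, and the matched rows vanish outside it. Their minor on $W$ is a nonzero polynomial in the entries. Over a large field, all these minors can be made nonzero at once.
\end{proof}

For $d=\lceil t_0\rceil+1$ in the setting of Theorem~\ref{thm:2}, we have $\gamma\le K^{o(1)}$ and $K/M=K^{1/t_0+o(1)}$. The lemma applies for large $K$, which completes the proof of Theorem~\ref{thm:2}.

For any $M\le K/2$, the choice $d=\lceil t\rceil+6$ gives $\gamma<1/2$. Hence
\begin{equation}\label{eq:sparse}
1/C=O(tK/M)\qquad\text{for }M\le K/2 .
\end{equation}

\section{PIR-SI Problem: The Case of Bounded $K/M$}\label{sec:bounded}

\subsection{Proof of Converse}

When $T$ is bounded, the exceptional set of Lemma~\ref{lem:share} may be all of $[K]$, so we argue differently. We use one random demand that has clusters at many scales, and we sample outside its witness. At each scale, either the samples increase $r$ or they carry information about the clusters of that scale. They cannot carry much information about all scales.

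\begin{lemma}\label{lem:bounded}
There is an absolute constant $c>0$ with the following property. If $T\le T_0$ and $K$ is sufficiently large in terms of $D$ and $T_0$, then every $(K,m,D)$-system has $R\ge cD(T-1)\ell$, where $\ell=\lfloor\frac12\log D\rfloor$.
\end{lemma}

\begin{proof}
Put $\mu=1/T$ and $\lambda=1-\mu$, so that $T-1=\lambda T$. By Lemma~\ref{lem:chain}, we may assume that $\lambda\ell$, and hence $\ell$, exceeds a large absolute constant. We may also assume $R\le DT\ell$. Put
\[
\zeta=\lambda\mu/4,\qquad\xi=1/(2DT),\qquad\lambda'=\lambda-2\zeta\ge\lambda/2,\qquad\kappa=\ln(1/\lambda').
\]
Entropies in this proof are in nats.

\step{Step 1 (cells).} Call $E$ \emph{rigid} if $r(E')\ge r(E)-\xi$ for every $E'\subseteq E$ with $|E'|\ge\zeta|E|$. Passing to a subset that violates this condition lowers $r$ by more than $\xi$. So every set has a rigid subset of relative size at least $\zeta^{R/\xi}$. Remove such subsets one at a time until fewer than $\zeta K$ points remain, and call them \emph{cells}. Each cell has at least $\zeta^{1+R/\xi}K$ points, which is at least $D$ for large $K$. Let $\pi$ be the distribution on cells proportional to size.

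For a set $F$ with $|F|\ge\lambda K$, let $\bar F$ be the collection of cells $E$ with $|E\cap F|\ge\zeta|E|$. Then
\begin{equation}\label{eq:cells}
\pi(\bar F)\ge\lambda',\qquad\qquad r(E|F)\le r(E|E\cap F)\le\xi\quad\text{for }E\in\bar F .
\end{equation}

\step{Step 2 (a random demand).} For $1\le a\le\ell$, let $\Theta_a$ be a tuple of $2^a$ cells, with all entries of all tuples drawn independently from $\pi$. Put $j_a=\lfloor D/(\ell2^a)\rfloor$. Since $\ell2^\ell\le D$, we have $j_a\ge\max\{1,D/(2\ell2^a)\}$. Let $W$ consist of the first $j_a$ points of each cell of $\Theta_a$, for all $a$. Then $|W|\le D$. Let $F$ be the complement of a witness for $W$, chosen as a function of $W$.

Given the tuples, draw cells $Y_1,Y_2,\dots$ independently from $\pi(\cdot|\bar F)$. Write $Y^s=(Y_1,\dots,Y_s)$. Inside $r$, this symbol denotes the union of these cells. Define
\[
h(s,a)=H(Y_{s+1}|Y^s,\Theta_1,\dots,\Theta_a)+\EE\ln\frac{\pi(Y_1)}{\lambda'},\qquad
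\tau_s=\ln\frac{\pi(Y_{s+1})}{\lambda'\,\PP(Y_{s+1}|Y^s)} .
\]
The samples are exchangeable given any of the tuples, so $h$ is nonincreasing in both arguments. Also $h(0,0)\le\kappa$ and $h(s,\ell)=\EE\ln(\pi(\bar F)/\lambda')\ge0$. Thus $0\le h\le\kappa$.

We have $\tau_s\ge0$ by \eqref{eq:cells}, and $\EE\tau_s=h(s,0)$. For $x\ge0$ and any collection $G$ of cells determined by $Y^s$, the definition of $\tau_s$ gives
\begin{equation}\label{eq:tau}
\PP(\tau_s\ge x,\ Y_{s+1}\in G)\le e^{-x}\,\EE\pi(G)/\lambda' .
\end{equation}

\step{Step 3 (growth of $r$).} Fix integers $1\le\sigma\le\ell T$ and $0\le\alpha<\beta\le\ell$, and put $s_a=\sigma2^a\le DT$. Fix also integers $0\le s^-\le s_\alpha$ and $s^+\ge s_\beta$, and a real $x\ge0$. Put
\[
p=\PP(\tau_{s^+}\ge x),\qquad I_a=I(\Theta_a;Y^{s_a}|\Theta_1,\dots,\Theta_{a-1}),\qquad G_a=\{\text{cells }E:r(E|Y^{s_a})\ge j_a/2\}.
\]
Every cell of $\Theta_a$ lies in $G_a$. Indeed, if $w$ is the set of its first $j_a$ points, then by \eqref{eq:cells}
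\[
r(w|Y^{s_a})\ge r(w|F\cup Y^{s_a})\ge r(w|F)-r(Y^{s_a}|F)\ge j_a-s_a\xi\ge j_a/2 .
\]
So the law of $\Theta_a$, given $Y^{s_a}$ and the earlier tuples, is supported on a set of prior probability $\pi(G_a)^{2^a}$. Hence
\begin{equation}\label{eq:info}
I_a\ge2^a\,\EE\ln\frac1{\pi(G_a)}\ge2^a\,\EE[1-\pi(G_a)].
\end{equation}
For $s_{a-1}\le s<s_a$, exchangeability and submodularity give
\[
\EE\,r(Y_{s+1}|Y^s)\ge\EE\,r(Y_{s^++1}|Y^{s_a})\ge\frac{j_a}2\,\PP(Y_{s^++1}\in G_a).
\]
There are $\sigma2^{a-1}$ such values of $s$. Sum over them and over $\alpha<a\le\beta$. Applying \eqref{eq:tau} to the complement of $G_a$, and then \eqref{eq:info}, we obtain
\begin{equation}\label{eq:growth}
R\ge\frac{\sigma D}{8\ell}\Big[(\beta-\alpha)p-\frac{\sigma e^{-x}}{\lambda'}\sum_{a=\alpha+1}^\beta\frac{I_a}{s_a}\Big].
\end{equation}

\step{Step 4 (telescoping).} By the chain rule, $I_a=\sum_{s<s_a}[h(s,a-1)-h(s,a)]$. Put $h^-=h(s^-,0)$ and $g_a=h(s_a,a)$. A term of this sum is at most $\kappa$ for $s<s^-$, and at most $h^-$ for $s^-\le s<s_\alpha$. For $s_{b-1}\le s<s_b$ with $\alpha<b\le a$, monotonicity bounds it by $g_{b-1}-g_a$. Therefore
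\[
\frac{I_a}{s_a}\le2^{\alpha-a}\Big(\frac{\kappa s^-}{s_\alpha}+h^-\Big)+\sum_{k=1}^{a-\alpha}2^{-k}(g_{a-k}-g_a).
\]
For fixed $k$, the differences $g_{a-k}-g_a$ sum over $a$ to at most $kg_\alpha\le kh^-$. Since $\sum_kk2^{-k}=2$,
\[
\sum_{a=\alpha+1}^\beta\frac{I_a}{s_a}\le3h^-+\frac{\kappa s^-}{2^\alpha}.
\]
Let $\Psi>0$ be any upper bound on the right side, and put $\sigma^*=(\beta-\alpha)p\lambda'e^x/(2\Psi)$. Suppose that $1\le\sigma^*\le\ell T$ and $\sigma^*2^\beta\le s^+$. Then \eqref{eq:growth} with $\sigma=\lfloor\sigma^*\rfloor$ gives
\begin{equation}\label{eq:final}
R\ge\frac{(\beta-\alpha)^2p^2e^x\lambda'D}{64\,\ell\,\Psi}.
\end{equation}

\step{Step 5 (the case $\lambda\ge1/4$).} Here $\lambda'\ge1/8$ and $\mu\le1-\lambda'\le2\mu$, so $\mu\le\kappa\le16\mu$. Take $\alpha=0$, $\beta=\ell$, $s^-=0$, $s^+=\lceil DT\rceil$, $x=0$, and $\Psi=3\kappa$. Then $p=1$, and $\sigma^*=\ell\lambda'/(6\kappa)$ lies between $\ell T/768$ and $\ell T$. So \eqref{eq:final} applies and gives $R=\Omega(DT\ell)$.

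\step{Step 6 (the case $\lambda<1/4$).} Here $T<4/3$ and $1\le\kappa\le\ln\ell$. The choice in Step 5 would lose a factor $\kappa$, so we select a range of scales. Let
\[
a_0=\ell,\qquad a_{i+1}=a_i-\lfloor2^{-i/2}\ell/4\rfloor .
\]
All $a_i$ are nonnegative. Let $i\ge0$ be the least index with $h(2^{a_{i+1}},0)\le2^{i+1}$, and put $s^-=2^{a_{i+1}}$ and $s^+=2^{a_i}$.

If $i\ge1$, then $\kappa\ge\EE\tau_{s^+}>2^i=\int_0^\infty2^{i-1}e^{-x/2}dx$. So some $x\ge0$ has $p\ge2^{i-1}e^{-x/2}$. If $i=0$, then $x=0$ has this property. In both cases
\[
2^i\le\kappa\qquad\text{and}\qquad p^2e^x\ge4^{i-1}.
\]
Take $\alpha=a_{i+1}+\lceil\log\ell\rceil$ and $\beta=a_i-\lceil\log\ell\rceil$. Since $2^i\le\ln\ell$ and $\ell$ is large, $\beta-\alpha\ge2^{-i/2}\ell/8$. We have $\kappa s^-/2^\alpha\le1$, so we may take $\Psi=2^{i+3}$.

By \eqref{eq:tau}, $p\lambda'e^x\le1$. Hence $\sigma^*\le\ell$ and $\sigma^*2^\beta\le s^+$. From $pe^x\ge4^{i-1}$ we get $\sigma^*\ge\ell\lambda'/512\ge1$. So \eqref{eq:final} applies and gives $R\ge2^{-17}\ell\lambda'D=\Omega(D\lambda T\ell)$.
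\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:1} for $T<T_0(D)$]
As before, we may assume $\phi\ge240$, so that $\ell\ge\frac14\log2D$. For $K$ large in terms of $D$, we have $M\ge K/(2T_0(D))\ge D\log2D$. Then
\[
\Phi\le1+\Big(2(T-1)+\frac DM\Big)\log2D\le2+8(T-1)\ell .
\]
Lemmas~\ref{lem:chain} and~\ref{lem:bounded} now give $R=\Omega(D\Phi)$.
\end{proof}

\subsection{Proof of Achievability}

The next construction works for all integers $1\le D\le m\le K$. Let $n=\lfloor m/D\rfloor$, and let $\omega_1,\dots,\omega_K$ be distinct nonzero elements of $\mathbb F_q$.

\textbf{Nested Code:} For each level $a=0,\dots,\lfloor\log D\rfloor$, cut $[K]$ into consecutive intervals of length $n2^a$, the last one possibly shorter. For each interval $I$ of level $a$ and each integer $k$ with $2^a-1\le k\le2^{a+1}-2$, include the row that equals $\omega_y^k$ at $y\in I$ and $0$ elsewhere.

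\begin{lemma}\label{lem:nested}
The Nested Code is $(m,D)$-local and has at most $(K/n)\log2D+2D$ rows.
\end{lemma}

\begin{proof}
Level $a$ has at most $K/n+2^a$ rows, which gives the count. Let $|W|\le D$. Call an interval of level $a$ \emph{heavy} if it contains at least $2^a$ elements of $W$. Select the heavy intervals that lie in no heavy interval of a higher level. They are disjoint, they cover $W$, and their union $U(W)$ has size at most $n|W|\le m$.

A selected interval $I$ of level $a$ contains at most $2^{a+1}-1$ elements of $W$, because either its parent is not heavy or $a$ is the top level. By adding rows of subintervals, we find in the row space the vectors $(\omega_y^k)_{y\in I}$, extended by zeros, for all $0\le k\le2^{a+1}-2$. They vanish outside $I$, and on $W\cap I$ they form a Vandermonde matrix of full column rank.
\end{proof}

With $m=M+D$, this gives $1/C=O((K/M)\log2D)$. Together with \eqref{eq:sparse}, it proves $1/C=O(\Phi)$ for $M\le K/2$. For $M>K/2$ we have $t>\log K\ge\log2D$, so $\phi=\log 2D$. The next lemma therefore completes the proof of Theorem~\ref{thm:1}.

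\begin{lemma}\label{lem:fold}
If $M>K/2$, there is an $(M+D,D)$-local matrix with $K$ columns and at most $2D+24D\frac{K-M}{K}\log2D$ rows.
\end{lemma}

\begin{proof}
Put $N=K-M-D$. If $N\le D$, use a Vandermonde matrix with $K-M\le2D$ rows, as in~\cite{HGKES}. Otherwise, split $[K]$ into $b=\lfloor K/(2N)\rfloor\ge1$ blocks of size $2N$ and a remainder, and put $D'=\lfloor D/b\rfloor\le4DN/K$.

Form a block-diagonal matrix as follows. Each block, and the remainder, receives $D$ Vandermonde rows. Each block also receives an $(N,D')$-local Nested Code, which is omitted if $D'=0$. By Lemma~\ref{lem:nested}, this code has $R'\le6D'\log2D$ rows.

For each $D$-set $W$, some block contains at most $D'$ elements of $W$. In that block, the Nested Code gives an $N$-set $Z$, disjoint from $W$, modulo whose columns these elements are independent. The other elements of $W$ are independent by the Vandermonde rows of their own parts. So the columns in $W$ are independent modulo those in $Z$, and the columns in $W\cup Z$ span a space of dimension at most $R'+2D$.

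Over a large field, some linear map to $\mathbb F_q^{R'+2D}$ is injective on each of these $\binom KD$ spaces. Apply it to all columns, and take $U(W)=[K]\setminus Z$.
\end{proof}

\begin{example}\label{ex}
Let $K=9$, $M=4$, and $D=2$. Split the messages into three blocks of size $3$, each with two Vandermonde rows. Every pair $W$ misses some block $Z$. Its columns are independent modulo those of $Z$, and the columns in $W\cup Z$ span four dimensions. Projecting as above gives a $(6,2)$-local matrix with four rows, and hence the rate $1/2$. Since $D^2+D\ge K-M$, the formula of~\cite{LG1,LG2} would give the capacity $2/5$.
\end{example}

\end{document}
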